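\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\cal E}}
\def\A{{\cal A}}
\def\T{{\cal T}}
\def\Ha{{\cal H}}
\def\qed{\hfill$\square$\medskip}
\def\step#1{\medskip\noindent{\bf #1.}}

\begin{document}
\title{\bf Eradication Time versus Control Effort\\ for Moving Sets on an Island}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contamination spreads with unit speed in a bounded open set $V\subset\R^2$ of finite perimeter, while a control clears an area $M$ per unit time. Strategies are sets of finite perimeter in space-time. Let $M^*$ be the critical effort for eradication. We ask by what factor the minimum eradication time can exceed the trivial bound $|V|/M$, when $M=\lambda M^*$ and $|V|/(M^*)^2\le n$, with $n$ large.

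For $39\le\lambda\le c\sqrt{\ln n/\ln\ln n}$, the worst factor is $n^{\Theta(1/\lambda)}$. For $\lambda\ge C\sqrt{\ln n}$, it is $1+\Theta(\sqrt{\ln n}/\lambda)$. Hence, in the worst case, eradication in time $2|V|/M$ needs $\lambda$ of order $\sqrt{\ln n}$. Eradication without recontamination needs $\lambda$ of order $\ln n$. The lower bounds hold on polygonal islands, which are simply connected except in the case of the bound $n^{c/\lambda}$.
\end{abstract}

\section{Introduction}

We study the model of pest control on an island proposed by Bressan, Marchini and Staicu \cite{BMS}. An {\bf island} is a nonempty bounded open set $V\subset\R^2$ of finite perimeter. The contaminated region at time $t$ is a set $\Omega(t)\subseteq V$. Moving its boundary with inward normal speed $\beta$ costs $\max\{1+\beta,0\}$ per unit length, and the coast $\partial V$ costs nothing. Thus an unattended front advances with unit speed, and a front is held still by an effort equal to its length.

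We work throughout with the weak formulation in \cite[Definition 2.1]{BMS}. A {\bf motion} is a set $\Omega\subset\,]0,T[\,\times V$ of finite perimeter, with sections $\Omega(t)$. If $\nu=(\nu_0,\nu_1,\nu_2)$ is its inner normal, the {\bf effort measure} on $]0,T[\,\times V$ is
\begin{equation}\label{E}
\E~\doteq~\max\Big\{-\nu_0+\sqrt{\nu_1^2+\nu_2^2}\,,~0\Big\}\;\Ha^2\llcorner\partial^*\Omega .
\end{equation}

\begin{definition}
A motion is {\bf $M$-admissible} if $\E(]s,t[\,\times V)\le M(t-s)$ for all $s<t$. It is an {\bf eradication strategy} if $\Omega(0+)=V$ and $\Omega(T-)=\emptyset$. It is {\bf monotone} if $\Omega(t)\subseteq\Omega(s)$ for $s<t$.
\end{definition}

Let $T(V,M)$ be the infimum of the durations of $M$-admissible eradication strategies. The {\bf critical effort} is
$$M^*(V)~\doteq~\inf\{M\,;~T(V,M)<\infty\}.$$
The same infimum over monotone strategies is denoted by $M^{mon}(V)$. Writing $|V|$ for the area, we shall use the two scale invariant quantities
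$$n(V)~\doteq~\frac{|V|}{M^*(V)^2}\,,\qquad\qquad W(V,M)~\doteq~\frac{M\,T(V,M)}{|V|}~\ge~1 .$$
The first measures the size of the island. The second tells how many times the island could be covered with the total amount of pesticide available during a fastest campaign.

By \cite[Theorem 3.1]{BMS} one has $\kappa(V)\le M^*(V)\le M^{mon}(V)\le K(V)$, where $\kappa$ is the supremum of the relative isoperimetric profile and $K$ is the 1-width. The proof also gives $T(V,M)\le |V|/(M-K(V))$ for $M>K(V)$. For smaller efforts it gives no bound on the time, although \cite[Example 12.1]{BMS} shows that eradication may still be possible, by letting part of the front advance. This suggests the following problem.

\begin{itemize}
\item[{\bf (TEP)}] {\bf Time--Effort Problem.} {\it Suppose that the available effort is $\lambda>1$ times the critical one. How long can eradication take? More precisely, determine the size of}
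$$\Phi(n,\lambda)~\doteq~\sup\Big\{W\big(V,\lambda M^*(V)\big)\,;~~n(V)\le n\Big\}.$$
\end{itemize}

The definition of $M^*$ contains no information on time, so it is not even clear that $\Phi$ is finite. On the other hand, one might guess that a fixed safety factor $\lambda$ always keeps $W$ bounded. We prove the following, for all large $n$. The symbol $\asymp$ denotes two-sided bounds with absolute constants.
\begin{align}
\ln\Phi(n,\lambda)~&\asymp~\frac{\ln n}{\lambda} &&\hbox{for}\quad 39\le\lambda\le c\sqrt{\frac{\ln n}{\ln\ln n}}\,,\label{r1}\\
\Phi(n,\lambda)-1~&\asymp~\frac{\sqrt{\ln n}}{\lambda} &&\hbox{for}\quad \lambda\ge 140\sqrt{\ln n}\,,\label{r2}\\
\sup_{n(V)\le n}\frac{M^{mon}(V)}{M^*(V)}~&\asymp~\ln n\,.\label{r3}
\end{align}
A fixed factor $\lambda\ge39$ therefore guarantees a polynomial time, but no fixed factor guarantees a linear one. The factor needed to finish within time $2|V|/M$ on every island has order $\sqrt{\ln n}$. This is much smaller than the factor $\ln n$ needed to avoid recontamination. The examples for (\ref{r3}) also show that $K(V)/M^*(V)$ is unbounded among simply connected polygons.

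Section~\ref{s2} collects some properties of admissible motions. The upper bounds are proved in Section~\ref{s3}, where an arbitrary eradication strategy, however slow, is rearranged into a fast one. Section~\ref{s4} introduces a family of large polygonal islands with bounded critical effort. These yield the lower bounds in (\ref{r2})--(\ref{r3}) in Section~\ref{s5}, and the lower bound in (\ref{r1}) in Section~\ref{s6}. The cases left open are listed in Section~\ref{s7}.

For the control of moving sets we refer to \cite{BCS} and to the survey \cite{B}. Optimal strategies for convex sets in the whole plane are found in \cite{BBC}. The closest earlier results concern the search for an invisible intruder on a graph. If the intruder is arbitrarily fast, recontamination does not help \cite{La, BS}. Step 2 of our Lemma~\ref{l31} is the uncrossing argument of Bienstock and Seymour \cite{BS}; a related nesting of sweepouts appears in \cite{CL}. For an intruder of unit speed, Bernshteyn and Lee \cite{BL} showed that monotone strategies can need arbitrarily many more searchers, already on subdivided trees; see also \cite{DFGN}. Two ideas used below appear in \cite{BL}: long corridors delay an unattended front, and the digits of the cleared volume give a lower bound on the boundary. Our sweep of sets of small area follows Guth \cite{G}. The bound (\ref{r1}) resembles the time--space trade-off for reversible computation \cite{Be}. We know of no earlier counterpart of (\ref{r1}) or (\ref{r2}), for moving sets or for the search game in \cite{BL}.

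\section{Basic properties of admissible motions}\label{s2}

Standard facts on sets of finite perimeter are taken from \cite{AFP, M}. Inclusions between such sets are meant up to null sets. We write $X^{(1)}$ for the set of points where $X$ has density 1. From now on $\partial X$ is the essential boundary, where the density is neither 0 nor 1. For a Borel set $B$ we put $P(X;B)\doteq\Ha^1(B\cap\partial X)$. Recall that
\begin{equation}\label{sub}
P(X\cup X';B)+P(X\cap X';B)~\le~P(X;B)+P(X';B).
\end{equation}

Let $\Omega$ be $M$-admissible and let $u={\bf 1}_\Omega$. Then (\ref{E}) reads $\E=(|D_xu|-D_tu)^+$. In particular,
\begin{equation}\label{meas}
D_tu~\ge~|D_xu|-\E,\qquad\qquad (D_tu)^+~\le~D_tu+\E .
\end{equation}
We choose $t\mapsto\Omega(t)$ right continuous in ${\bf L}^1$. Since $\E$ does not charge any single time, $\Omega(t-)\subseteq\Omega(t)$. An eradication strategy is extended by $\Omega(t)=V$ for $t\le0$ and $\Omega(t)=\emptyset$ for $t\ge T$, with no further effort.

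Almost every section has finite perimeter, and $|D_xu|=dt\otimes P(\Omega(t);\cdot)$. Evaluating the first inequality in (\ref{meas}) on $]s,t]\times B$, for any Borel set $B\subseteq V$, we obtain
\begin{equation}\label{area}
|B\cap\Omega(t)|-|B\cap\Omega(s)|~\ge~\int_s^tP(\Omega(r);B)\,dr-\E\big(]s,t[\,\times B\big).
\end{equation}
This inequality is preserved by the {\bf time reversal} $\Omega(t)\mapsto V\setminus\Omega(-t)$, if $\E$ is reflected in time as well. Taking $B=\Omega(s)\setminus\Omega(t)$ gives
\begin{equation}\label{lip}
|\Omega(s)\setminus\Omega(t)|~\le~M(t-s).
\end{equation}
For an eradication strategy, taking $B=V$ gives
\begin{equation}\label{total}
MT~\ge~|V|+\int_0^TP(\Omega(t);V)\,dt .
\end{equation}

\begin{lemma}\label{l21}
\begin{itemize}
\item[(i)] If the terminal set of an $M$-admissible motion is contained in the initial set of another one, their concatenation is $M$-admissible.
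\item[(ii)] If $\Omega$ is $M$-admissible and $\sigma\ge1$, then $t\mapsto\Omega(\sigma t)$ is $\sigma M$-admissible. Hence $M\mapsto W(V,M)$ is nonincreasing.
\item[(iii)] Let $\Omega(t)$ be a nonincreasing family with uniformly bounded perimeters in $\R^2$, whose area decreases at a constant rate $\sigma$. If $P(\Omega(t);V)\le h$ for all $t$, then it is $(\sigma+h)$-admissible.
\item[(iv)] Let $Y,G\subseteq V$ be disjoint sets of finite perimeter, and let $\Gamma$ contain $V\cap\big(\partial Y\cup\partial(Y\cup G)\big)$. If $\Omega$ is $\sigma$-admissible, then $t\mapsto Y\cup(G\cap\Omega(t))$ is $(\sigma+\Ha^1(\Gamma))$-admissible.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} In (i), the additional boundary has inner normal $(1,0,0)$ and carries no effort. In (ii), the new effort measure corresponds, under the change of time, to $(\sigma^{-1}|D_xu|-D_tu)^+\le\E$. In (iii), $u$ has bounded variation and $\E=|D_xu|+|D_tu|$.

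In (iv), the new sections are $Y\cup((Y\cup G)\cap\Omega(t))$. Almost every point of the reduced boundary of a union or an intersection lies on the reduced boundary of one of the two sets, with the same normal \cite[Theorem 16.3]{M}. Hence the new effort is at most the sum of the efforts of $\Omega$ and of the measure $dt\otimes\Ha^1\llcorner\Gamma$, which accounts for the stationary boundaries.\qed

A {\bf polyomino} is the interior of a finite union of closed unit squares, centered at points of $\Z^2$ and connected through common sides.

\begin{lemma}\label{l22}
There is an absolute constant $c_0\in\,]0,1]$ such that, for every polyomino $U$ and every set $X$ of finite perimeter,
\begin{equation}\label{iso}
P(X;U)~\ge~c_0\min\big\{1,\,|U\cap X|,\,|U\setminus X|\big\}.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} If $Q$ is an open unit square or a $2\times1$ rectangle, the relative isoperimetric inequality gives $P(X;Q)\ge2c_0\min\{|Q\cap X|,|Q\setminus X|\}$, for some $c_0\in\,]0,1]$. If $X$ fills at least half of one square of $U$ and at most half of an adjacent one, apply this to their union. Otherwise $X$ fills at least half of every square, or at most half of every square, and we sum over the squares.\qed

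If $V$ contains a unit square $Q$, then
\begin{equation}\label{mlow}
M^*(V)~\ge~c_0/4 .
\end{equation}
Indeed, $|Q\cap\Omega(t)|$ has no downward jumps. If $M\le c_0/4$, by (\ref{area}) and (\ref{iso}) it cannot cross the interval $[1/4,3/4]$ downward. A dilation of space and time multiplies $M$ and $T$ by the same factor, so $M^*(V)>0$ for every island. Sweeping $V$ by parallel lines shows that $M^*(V)<\infty$.

\section{Fast eradication strategies}\label{s3}

\begin{theorem}\label{t31}
Let $V$ be an island with $n(V)\le n$, where $n\ge2$. For every integer $k\ge1$ and every $\lambda>32k+6$,
\begin{equation}\label{up}
W\big(V,\lambda M^*(V)\big)~\le~1+\frac{32\sqrt{\ln n}+86}{\lambda}+2\cdot3^{-k}\,n^{1/k}.
\end{equation}
Moreover,
\begin{equation}\label{upmon}
M^{mon}(V)~\le~(8\log_2n+11)\,M^*(V).
\end{equation}
\end{theorem}

The proof relies on a decomposition of a given 1-admissible eradication strategy $\Omega$. A {\bf cell} is a pair $(G,I)$, where $I=[t^-,t^+]\subseteq[0,T]$ and $G\subseteq\Omega(t^-)\setminus\Omega(t^+)$ has finite perimeter. By (\ref{lip}), $|G|\le|I|$. The cell is {\bf large} if $|G|>1$, and {\bf small} otherwise.

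\begin{lemma}\label{l31}
Let $(G,I)$ be a large cell and let $B=V\cap G^{(1)}$. There are times $t^-=t_0<\dots<t_r=t^+$ and sets of finite perimeter $G=X_0\supseteq X_1\supseteq\dots\supseteq X_r=\emptyset$, with $P(X_i;B)\le4$, such that the pairs
$$(G_i,I_i)~\doteq~\big(X_{i-1}\setminus X_i\,,~[t_{i-1},t_i]\big)$$
are cells. The large ones among them satisfy
\begin{equation}\label{child}
|I_i|~\le~\frac{|G|}2\,,\qquad\qquad\sum_{(G_i,I_i)~{\rm large}}|I_i|~\le~\frac{|I|}3\,.
\end{equation}
\end{lemma}

\noindent{\bf Proof. 1.} Write $p(X)=P(X;B)$, and note that $p(X)=p(X\cap G)$. Call $t\in I$ {\it quiet} if $t=t^\pm$, or if $\Omega(t)$ has finite perimeter and $p(\Omega(t))\le4$. Divide $I$ into intervals of length at most $1/8$, and select one quiet time from each interval that contains any. Together with $t^\pm$, these are the times $t_i$.

The quiet times in $I_i$ have measure at most $1/4$. Therefore
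$$|I_i|>1\qquad\Longrightarrow\qquad\int_{I_i}p(\Omega(t))\,dt~\ge~4\big(|I_i|-\tfrac14\big)~\ge~3|I_i| .$$
By (\ref{area}), the integral over $I_i$ is at most $|I_i|+|G|$, and the integral over $I$ is at most $|I|-|G|$. This proves the inequalities (\ref{child}) for the intervals of length greater than 1. These include the intervals of all large cells.

\step{2} Consider all sequences $X_0=G,X_1,\dots,X_r=\emptyset$ in the finite algebra of subsets of $G$ generated by the sets $G\cap\Omega(t_i)$, such that
\begin{equation}\label{con}
p(X_i)\le4,\qquad X_{i-1}\setminus X_i~\subseteq~\Omega(t_{i-1})\setminus\Omega(t_i)\qquad\hbox{for all }i\ge1.
\end{equation}
One such sequence is $X_i=G\cap\Omega(t_i)$. Choose one that minimizes $\sum p(X_i)$ and, subject to this, minimizes $\sum|X_i|$. We claim that it is nested.

Let $2\le i\le r-1$. The inclusions in (\ref{con}) are preserved if $X_{i-1}$ is replaced by $X_{i-1}\cup X_i$. By minimality, $p(X_{i-1}\cup X_i)\ge p(X_{i-1})$. Then (\ref{sub}) gives $p(X_{i-1}\cap X_i)\le p(X_i)$. Hence all of (\ref{con}) is preserved if $X_i$ is replaced by $X_{i-1}\cap X_i$. Minimality now forces $X_i\subseteq X_{i-1}$.\qed

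\noindent{\bf Proof of Theorem \ref{t31}. 1.} Put $M=\lambda M^*(V)$ and fix $m>M^*(V)$ with $M/m\ge32k+6$. Rescale space and time so that $m=1$. We then have a 1-admissible eradication strategy $\Omega$ on some interval $[0,T]$, an area $A\doteq|V|\le n$, and an available effort $M\ge32k+6$.

Start from the cell $(V,[0,T])$, of depth 0. Split every large cell by Lemma~\ref{l31}, and call the cells $(G_i,I_i)$ its children. A large child satisfies $|G_i|\le|I_i|\le|G|/2$. We thus obtain a finite tree, of depth at most $\log_2n+1$.

Let $\tau_j$ and $a_j$ be the sums of $|I|$ and of $|G|$ over the large cells of depth $j$. The sequence $a_j$ is nonincreasing, and $a_j\le\min\{A,\tau_j\}$.

\step{2} The main estimate, which does not involve $T$, is
\begin{equation}\label{tau}
\tau_{2r}~\le~3^{-r}\,n^{1/r}A\qquad\hbox{for every integer }r\ge1 .
\end{equation}
Take a large cell of depth $2r$, and let $(G^i,I^i)$ be its ancestor of depth $i$. The first inequality in (\ref{child}) gives
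$$\prod_{i=1}^r\frac{|I^i|}{|G^i|}~\le~\prod_{i=1}^r\frac{|G^{i-1}|}{|G^i|}~=~\frac A{|G^r|}~\le~n .$$
Hence $|I^i|\le n^{1/r}|G^i|$ for some $i\in\{1,\dots,r\}$. Mark the ancestor with the smallest such $i$.

No marked cell descends from another one. Their sets are therefore disjoint, and their intervals have total length at most $n^{1/r}A$. Every large cell of depth $2r$ lies at least $r$ generations below a marked cell. The second inequality in (\ref{child}) now yields (\ref{tau}).

\step{3} We shall clear the cells in their natural order. To each cell we attach the set $Y$ which is to be cleared after it. For the root $Y=\emptyset$, and for the $i$-th child of a cell we put $Y_i=Y\cup X_i$. Then $Y_i\cup G_i=Y\cup X_{i-1}$. To {\it clear} a cell means to move from $Y\cup G$ to $Y$. This can be done by clearing its children one after the other.

Let $\Gamma=V\cap(\partial Y\cup\partial(Y\cup G))$ and $B=V\cap G^{(1)}$. For every $X\subseteq G$,
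\begin{equation}\label{bd}
V\cap\partial(Y\cup X)~\subseteq~\Gamma\cup(B\cap\partial X).
\end{equation}
Indeed, at a point of $V\setminus\Gamma$ one of the sets $Y$, $G$, $V\setminus(Y\cup G)$ has density 1. Only in the second case can the point belong to $\partial(Y\cup X)$, and it then belongs to $\partial X$. Applying (\ref{bd}) to $X_{i-1}$ and $X_i$, we find by induction that $\Ha^1(\Gamma)\le8j$ for a cell of depth $j$.

\step{4} Consider a small cell of depth $j$. By averaging over translations, there is a unit square grid whose lines meet $G^{(1)}$ in a set of length at most $2|G|\le2$. Remove $G$ one grid square at a time, sweeping each square by a vertical segment. By (\ref{bd}), the contaminated set always has perimeter at most $8j+3$ in $V$. Choose the time variable so that the area decreases at a constant rate $\sigma>0$. By Lemma~\ref{l21}(iii), this clears the cell monotonically, in time $|G|/\sigma$, with effort $\sigma+8j+3$.

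All leaves of the tree are small cells. Clearing them in order, and letting $\sigma\to0$ and $m\to M^*(V)$, we obtain (\ref{upmon}).

\step{5} To prove (\ref{up}), cut the tree at depth $2k$. A small cell of depth $j\le2k$ is cleared as above, with $\sigma=M-8j-3$. Since $8j+3\le M/2$, this takes time at most
$$\frac{|G|}M\Big(1+\frac{2(8j+3)}M\Big).$$
A large cell of depth $2k$ is cleared by the motion $Y\cup(G\cap\Omega(t))$, $t\in I$, accelerated by the factor $M/2$. By Lemma~\ref{l21}(ii) and (iv), the effort is at most $M/2+16k\le M$. The time is $2|I|/M$.

A cell of depth $j$ has $j$ large ancestors, so the sum of $j|G|$ over all small cells is at most $\sum_ia_i$. The total duration $T'$ therefore satisfies
\begin{equation}\label{Tp}
MT'~\le~A+\frac2M\Big(3A+8\sum_{i\ge0}a_i\Big)+2\tau_{2k}\,.
\end{equation}
Let $r_0=\lceil\sqrt{\ln n}\,\rceil$. For $r\ge r_0$, (\ref{tau}) gives $a_{2r+1}\le a_{2r}\le3^{r_0-r}A$. Hence $\sum_ia_i\le(2r_0+3)A$. Inserting this and (\ref{tau}) in (\ref{Tp}), we get
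$$\frac{MT'}A~\le~1+\frac{32r_0+54}M+2\cdot3^{-k}n^{1/k}.$$
As $m\to M^*(V)$ the rescaled effort $M$ tends to $\lambda$, and (\ref{up}) follows.\qed

\section{A family of islands with bounded critical effort}\label{s4}

Our islands depend on three integers $b\ge1$, $d\ge2$, $N\ge2$. We identify a point of $\Z^2$ with the unit square centered there. Define
$$\ell_1=16b,\qquad\ell_2=4b\,\ell_1,\qquad\ell_{j+1}=4bN\ell_j\quad(j\ge2),\qquad L_j=\ell_j-4b-1\ge\frac{\ell_j}2\,.$$
The {\bf link} of level $j$, from the vertex $(0,0)$ to the vertex $(\ell_j,0)$, is the union of:
\begin{itemize}
\item the axis $\{(i,0)\,;~1\le i\le\ell_j\}$;
\item two crossbars $\{(2b,y)\,;~0\le y\le2b-2\}$ and $\{(\ell_j-2b,y)\,;~0\le y\le2b-2\}$;
\item the $b$ {\bf channels} $\{(i,y)\,;~2b<i<\ell_j-2b\}$, for $y=0,2,\dots,2b-2$.
\end{itemize}
It is a corridor of unit width which divides into $b$ parallel channels of length $L_j$, and then becomes a single corridor again. It contains its final vertex but not its initial one, and its area is at most $b\ell_j$.

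Let $\T_0$ be the origin alone. For $j\ge1$, let $\T_j$ consist of:
\begin{itemize}
\item the root $v_0=(0,0)$;
\item a {\bf trunk} of $N$ links $e_1,\dots,e_N$ of level $j$, where $e_q$ goes from $v_{q-1}$ to $v_q=(q\ell_j,0)$;
\item for $q=1,\dots,N$, a {\bf branch}: the set $\T_{j-1}$, with the two coordinates interchanged and the root moved to $v_q$.
\end{itemize}
By induction, $\T_j\subset[0,2N\ell_j]\times[0,\ell_{j+1}/2]$, and its points with first coordinate less than $2b$ lie on the axis. Hence distinct branches do not touch, and each branch is joined to the trunk only through its root.

Let $V=V(b,d,N)$ be the polyomino determined by $\T_d$. The links are the edges of a rooted tree of degree at most 3. There are $N^{d-j+1}$ links of level $j$. For $b=1$ the island is a simply connected polygon. Since $\ell_j=\ell_1(4b)^{j-1}N^{j-2}$ for $j\ge2$, summing the areas gives
\begin{equation}\label{vol}
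|V|~\le~b\,\ell_1N^{d-1}\big(N+(4b)^d\big).
\end{equation}
In particular, the channels of level 1 fill a fixed fraction of the island when $N$ is large:
\begin{equation}\label{vol2}
N=(4b)^d\qquad\Longrightarrow\qquad bL_1N^d~\le~|V|~\le~32\,b^2N^d~\le~4\,bL_1N^d .
\end{equation}

\begin{proposition}\label{p41}
For all $b,d,N$ as above, $c_0/4\le M^*(V)\le11$.
\end{proposition}

\noindent{\bf Proof. 1.} The lower bound is (\ref{mlow}). To {\it sweep} a horizontal link, we remove its rows one at a time, each by a moving unit segment, so that the area decreases at unit rate. Vertical links are treated symmetrically. A link of level $j$ is swept in time at most $b\ell_j$.

The link has at most 3 sides in common with the rest of the island, and consecutive rows have at most 2 sides in common. So it contributes at most $3+4+1=8$ to the perimeter. If the remaining boundary is stationary and has length at most 2, the sweep is 11-admissible by Lemma~\ref{l21}(iii).

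\step{2} We construct by induction an 11-admissible motion $\Pi_j$ in $\T_j$ with the following properties. It starts from the fully contaminated state, never touches the root, and clears everything else. It consists of at most $2N$ {\it stages}, each lasting at most $\ell_{j+1}-1$. At the end of each stage, the relative boundary has length at most 2.

For $j=1$, the stages are the sweeps of $e_N,\dots,e_1$. For $j\ge2$, we perform two stages for each $q=N,\dots,1$. The first clears the branch at $v_q$, except for its root. The second sweeps $e_q$.

For $q=N$, the first stage is just $\Pi_{j-1}$. For $q<N$, the link $e_{q+1}$ and everything beyond it are already clean. For each stage of $\Pi_{j-1}$ in turn, we do the following.
\begin{itemize}
\item[(a)] Perform this stage in the branch, leaving $e_{q+1}$ unattended. After a time $s$, the contaminated part of $e_{q+1}$ is its intersection with $\{x_1<q\ell_j+\frac12+s\}$. This front requires no effort. Since $s\le\ell_j-1$, it does not enter the square $v_{q+1}$.
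\item[(b)] Declare all of $e_{q+1}$ contaminated, as allowed by Lemma~\ref{l21}(i). Then sweep it, keeping the branch at rest.
\end{itemize}
The effort is at most 11, in (a) by induction and in (b) by step 1. The branch is cleared in time at most $2N(\ell_j-1+b\ell_j)\le\ell_{j+1}-1$. The relative boundary then consists of at most two sides of $v_q$. After the sweep of $e_q$ it is a single side. This completes the induction.

Finally, we perform $\Pi_d$ and sweep the root square.\qed

\section{Lower bounds on simply connected islands}\label{s5}

We begin with an isoperimetric estimate valid on every $V=V(b,d,N)$. If all channels are deleted, there remains one polyomino $H_v$ around each vertex $v$, with $2b\le|H_v|\le12b$. For a link $e$ from $v$ to $w$, let $U_e$ be the polyomino formed by $H_v$, $H_w$ and the channels of $e$. Every point lies in at most three sets $U_e$.

Given a contaminated set $X\subseteq V$, put $\chi(v)=1$ if $|H_v\setminus X|>|H_v|/2$, and $\chi(v)=0$ otherwise. A link is {\bf split} if $\chi$ takes different values at its two vertices. Let $f_e\in[0,1]$ be the fraction of the area of the channels of $e$ that lies outside $X$, and set
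$$z_j(X)~\doteq~\sum_{e~{\rm of~level}~j}f_e\,.$$
We write $\|y\|$ for the distance from $y$ to the nearest integer.

\begin{lemma}\label{l51}
Let $X$ have finite perimeter, and put $P=P(X;V)$, $C_1=36/c_0$. Then:
\begin{itemize}
\item[(i)] $\sum_{j=1}^d\|z_1/N^j\|\le C_1P$.
\item[(ii)] If no link of level $j$ is split, then $\|z_1/N^j\|\le C_1P/N$.
\item[(iii)] $|z_j-N^{1-j}z_1|\le C_1P$ for $2\le j\le d$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof. 1.} For either vertex $v$ of a link $e$,
\begin{equation}\label{fe}
|f_e-\chi(v)|~\le~\frac2{c_0}\,P(X;U_e).
\end{equation}
This is trivial if $P(X;U_e)\ge c_0/2$. Otherwise, by (\ref{iso}), one of the sets $U_e\cap X$, $U_e\setminus X$ has area at most $P(X;U_e)/c_0<1/2$. This determines $\chi(v)$ and gives (\ref{fe}).

Let $p_j$ be the number of split links of level $j$. Let $\bar z_j$ be the sum of $\chi$ over the final vertices of all links of level $j$, and let $\bar z_{d+1}$ be the value of $\chi$ at the root. By (\ref{fe}),
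\begin{equation}\label{pj}
\sum_{j=1}^dp_j~\le~\frac{12P}{c_0}\,,\qquad\qquad|z_j-\bar z_j|~\le~\frac{6P}{c_0}\quad(1\le j\le d).
\end{equation}

\step{2} Write $\chi(w)$ as its value at the root plus its increments along the path to $w$. This gives
$$\bar z_j~=~N^{d-j+1}\,\bar z_{d+1}+\sum_{e~{\rm split}}\pm\,m_j(e).$$
Here the signs do not depend on $j$, and $m_j(e)$ counts the links of level $j$ that coincide with $e$ or lie beyond it. If $e$ is the $q$-th link of a trunk of level $i$, then $m_j(e)=(N-q+1)N^{i-j}$ for $j\le i$, and $m_j(e)=0$ for $j>i$.

In the difference $\bar z_1-N^j\bar z_{j+1}$, the root and the links of level $i>j$ cancel. Each split link of level $i\le j$ contributes at most $N^i$ in absolute value. Hence
$$\big|N^{-j}z_1-\bar z_{j+1}\big|~\le~\sum_{i\le j}p_iN^{i-j}+\frac{6P}{c_0}N^{-j},\qquad1\le j\le d.$$
Since $\bar z_{j+1}$ is an integer and $N\ge2$, all three statements follow from this inequality and (\ref{pj}).\qed

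Now let $\Omega$ be an $M$-admissible eradication strategy on $V$, and write $z_j(t)=z_j(\Omega(t))$. The function $z_1$ is right continuous and goes from $0$ to $N^d$. By (\ref{lip}), $z_1(t)-z_1(s)\le M(t-s)/(bL_1)$ for $s<t$. The first passage times
$$t(y)~\doteq~\min\{t\,;~z_1(t)\ge y\},\qquad0<y<N^d,$$
therefore satisfy $z_1(t(y))=y$, and $t(y')-t(y)\ge bL_1(y'-y)/M$ for $y<y'$. It follows that
\begin{equation}\label{hit}
|t(S)|~\ge~\frac{bL_1}M\,|S|\qquad\hbox{for every Borel set }S\subseteq\,]0,N^d[\,.
\end{equation}

\begin{theorem}\label{t51}
There is an absolute constant $c>0$ such that, for all sufficiently large $n$, there are simply connected polygons $V,V'$ with $n(V),n(V')\le n$ and
$$W\big(V,\lambda M^*(V)\big)~\ge~1+\frac{c\sqrt{\ln n}}\lambda\quad\hbox{for all }\lambda>1,\qquad\quad M^{mon}(V')~\ge~c\,M^*(V')\ln n .$$
\end{theorem}

\noindent{\bf Proof. 1.} The function $\phi(y)=\sum_{j=1}^d\|y/N^j\|$ has mean value $d/4$ on $[0,N^d]$. Take $V=V(1,d,4^d)$ with $d=\lfloor\frac12\sqrt{\ln n}\rfloor$. By (\ref{vol2}) and Proposition~\ref{p41}, $n(V)\le512\,c_0^{-2}\,4^{d^2}\le n$ for large $n$. For any $M$-admissible eradication strategy, Lemma~\ref{l51}(i), (\ref{hit}) and (\ref{vol2}) give
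$$\int_0^TP(\Omega(t);V)\,dt~\ge~\frac1{C_1}\int_0^T\phi(z_1(t))\,dt~\ge~\frac{L_1N^d\,d}{4C_1M}~\ge~\frac{d\,|V|}{16\,C_1M}\,.$$
By (\ref{total}), $W(V,M)\ge1+d/(16C_1M)$. Taking $M=\lambda M^*(V)\le11\lambda$ proves the first inequality.

\step{2} Take $V'=V(1,d,2)$ with $d=\lfloor\frac13\ln n\rfloor$. By (\ref{vol}), $|V'|\le16\cdot8^d$, so $n(V')\le n$ for large $n$. For a monotone $M$-admissible eradication strategy, (\ref{area}) implies $P(\Omega(t);V')\le M$ for a.e.~$t$. By (\ref{hit}), $\phi(z_1(t))\ge d/4$ on a set of times of positive measure. Hence $M\ge d/(4C_1)$ by Lemma~\ref{l51}(i), while $M^*(V')\le11$.\qed

\section{A polynomial lower bound on the eradication time}\label{s6}

We now take the number $b$ of channels much larger than $M$. A front can still be held at the narrow entrance of a link. Once it has entered the channels, however, it cannot be stopped before most of them are lost. We shall see that such losses must occur at many levels at once, and that their effects on the duration multiply.

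In the next two lemmas, $\Omega$ is an $M$-admissible eradication strategy on $V(b,d,N)$, and $u={\bf 1}_\Omega$.

\begin{lemma}\label{l61}
Let $U\subseteq V$ be a polyomino, $a\ge0$ and $h\ge2|U|/c_0$. Assume that
$$|U\cap\Omega(t)|\ge1+a,\qquad\quad\E\big(]t,t+s[\,\times U\big)\le a+\frac{c_0s}2\quad\hbox{for }0<s\le h.$$
Then $|U\setminus\Omega(t+h)|\le1+\E(]t,t+h[\,\times U)$.
\end{lemma}

\noindent{\bf Proof.} By (\ref{area}), it is enough to find $s\in[0,h]$ with $|U\setminus\Omega(t+s)|<1$. Suppose there is none. Put $f(s)=|U\cap\Omega(t+s)|$ and $g=(1-f)^+$. By (\ref{area}) and (\ref{iso}),
$$f(s)~\ge~1-\frac{c_0s}2+c_0\int_0^s\min\{1,f\}~=~1+\frac{c_0s}2-c_0\int_0^sg .$$
Thus $g(s)\le c_0\int_0^sg$, and $g=0$ by Gronwall's lemma. But then $f(h)\ge1+|U|$, which is impossible.\qed

Put $h=26b/c_0$ and $\theta_j=6\ell_j/c_0$. Let $R_j$ be the union of all channels of level $j$. A link $e$ is {\bf guarded} at time $t$ if
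$$\E\big(]t-h,t+h[\,\times U_e\big)~>~b/4 .$$
Every point lies in at most three sets $U_e$. Hence at most $24hM/b=624M/c_0$ links are guarded at any time.

\begin{lemma}\label{l62}
Assume that $M\ge1$ and
\begin{equation}\label{bbig}
b~\ge~\frac{96M}{c_0}\,\log_2\frac{8\ell_d}{c_0}\,.
\end{equation}
If at time $t$ some link of level $j$ is split and not guarded, then
\begin{equation}\label{loss}
(D_tu)^+\big(]t-\theta_j,\,t+\theta_j[\,\times R_j\big)~\ge~\frac{bL_j}6\,.
\end{equation}
\end{lemma}

\noindent{\bf Proof. 1.} Let $v$ be the vertex of the link with $\chi(v)=0$, and let $R$ be any of its channels. Let $U$ consist of $H_v$ and the $b$ squares of $R$ nearest to it. Then $|U|\le13b$ and $|U\cap\Omega(t)|\ge b$. Since $b\ge4$, Lemma~\ref{l61} applies with $a=b/4$. At time $t'=t+h$ it gives
$$|R\cap\Omega(t')|~\ge~b-1-b/4~\ge~2 .$$

\step{2} Let $r$ be the least integer with $2^r\ge2L_j/c_0$, so that $2^r<4L_j/c_0$. Call the channel $R$ {\it exceptional} if
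$$\E\big(]t',t'+2^i[\,\times R\big)~>~\frac{c_0\,2^i}{24}\qquad\hbox{for some }i\in\{0,\dots,r\}.$$
Each $i$ accounts for at most $24M/c_0$ channels. By (\ref{bbig}), at most $b/4$ channels are exceptional. To any other channel we apply Lemma~\ref{l61}, with $U=R$, $a=1$ and duration $2^r$. This gives
$$|R\setminus\Omega(t+h+2^r)|~\le~1+\frac{L_j}6~\le~\frac{L_j}3\,.$$

\step{3} These steps used only (\ref{area}) and the bounds on $\E$. They therefore apply after a time reversal, starting from the other vertex of the link. So all but $b/4$ channels also satisfy $|R\cap\Omega(t-h-2^r)|\le L_j/3$.

In at least $b/2$ channels, the contaminated area thus grows by at least $L_j/3$ between the times $t\mp(h+2^r)$. Since $h+2^r<\theta_j$, this proves (\ref{loss}).\qed

\begin{theorem}\label{t61}
There is an absolute constant $c>0$ with the following property. For all sufficiently large $n$ and all $1<\lambda\le c\sqrt{\ln n/\ln\ln n}$, there is a connected polygonal island $V$ with
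$$n(V)\le n,\qquad\qquad W\big(V,\lambda M^*(V)\big)~\ge~n^{c/\lambda}.$$
\end{theorem}

\noindent{\bf Proof. 1.} Take $V=V(b,d,N)$, where
$$M=11\lambda,\qquad k=\Big\lceil\frac{624M}{c_0}\Big\rceil+1,\qquad b=\big\lfloor n^{1/(9k^2)}\big\rfloor,\qquad d=2k,\qquad N=(4b)^d .$$
Note that $k\asymp\lambda$. If $c$ is small, the assumption on $\lambda$ gives $72k^2\ln k\le\ln n$, hence $b\ge k^8$. By (\ref{vol2}) and Proposition~\ref{p41},
$$n(V)~\le~\frac{16|V|}{c_0^2}~\le~\frac{512\,b^2}{c_0^2}\,(4b)^{4k^2}~\le~b^{9k^2}~\le~n .$$
The same bound gives $8\ell_d/c_0\le b^{9k^2}$. The right hand side of (\ref{bbig}) is thus at most $9k^3\log_2b\le b$, so Lemma~\ref{l62} applies.

Let $\Omega$ be any $M$-admissible eradication strategy, of duration $T$. By (\ref{total}) and (\ref{vol2}),
\begin{equation}\label{Tlong}
T~\ge~bL_1N^d/M~\ge~4N^d~=~N\ell_d\,.
\end{equation}

\step{2} Let $S$ be the set of all $y\in\,]0,N^d[$ such that $\|y/N^j\|>C_1/\sqrt N$ for $j=1,\dots,d$. Its complement has measure at most $2dC_1N^{d-1/2}\le N^d/2$.

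Let $\A$ be the set of times $t\in t(S)$ at which $\Omega(t)$ has finite perimeter and $P(\Omega(t);V)\le\sqrt N$. By (\ref{total}), the other times in $t(S)$ have measure at most $MT/\sqrt N$. Hence (\ref{hit}) and (\ref{vol2}) give
\begin{equation}\label{Alow}
\frac{|V|}{8M}~\le~|\A|+\frac{MT}{\sqrt N}\,.
\end{equation}
For $2\le j\le d$, let $\A_j$ be the set of times in $\A$ at which some link of level $j$ is split and not guarded. At a time $t\in\A$, every level contains a split link, by Lemma~\ref{l51}(ii). At most $k-1$ links are guarded. Thus every $t\in\A$ belongs to at least $k$ of the $2k-1$ sets $\A_j$.

\step{3} Put $C_2=24(14C_1+12)/c_0$. We claim that, if $J$ is a bounded interval with $|J|\ge N\ell_j$, then $\A_j\cap J$ is covered by intervals of length $4\theta_j$ whose total length is at most $(C_2M/b)\,|J|$.

Choose a maximal family $t_1<\dots<t_r$ in $\A_j\cap J$ with gaps at least $2\theta_j$. The intervals $]t_i-2\theta_j,t_i+2\theta_j[$ cover $\A_j\cap J$. For $1<i<r$, the intervals $]t_i-\theta_j,t_i+\theta_j[$ are disjoint and lie in $]t_1,t_r[$. If $r\ge3$, then (\ref{loss}) and (\ref{meas}) give
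$$(r-2)\,\frac{bL_j}6~\le~(D_tu)^+\big(]t_1,t_r]\times R_j\big)~\le~M|J|+bL_j\big(z_j(t_1)-z_j(t_r)\big).$$
Both $t_1$ and $t_r$ are first passage times, so $z_1(t_1)<z_1(t_r)$. Lemma~\ref{l51}(iii) then yields $z_j(t_1)-z_j(t_r)\le2C_1\sqrt N$. In all cases,
$$r~\le~14\,C_1\sqrt N+\frac{12M|J|}{b\,\ell_j}\,.$$
Multiply by $4\theta_j=24\ell_j/c_0$. Since $\ell_j\le|J|/N$ and $\sqrt N\ge b$, the claim follows.

\step{4} Fix levels $d\ge j_1>\dots>j_k\ge2$. By (\ref{Tlong}), the claim applies to $J=[0,T]$ at level $j_1$. Each resulting interval has length $4\theta_{j_1}\ge N\ell_{j_2}$, so the claim applies to it at level $j_2$, and so on. Thus $\A_{j_1}\cap\dots\cap\A_{j_k}$ has outer measure at most $(C_2M/b)^k\,T$.

There are fewer than $4^k$ choices of the levels, and $4C_2M\le k^2\le\sqrt b$. By step 2,
$$|\A|~\le~\Big(\frac{4C_2M}b\Big)^kT~\le~b^{-k/2}\,T .$$
Also $M/\sqrt N\le b^{1-k}\le b^{-k/2}$. From (\ref{Alow}) we conclude that
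$$W(V,M)~\ge~\frac{b^{k/2}}{16}~\ge~b^{k/4}~\ge~n^{1/(72k)},$$
where we used $b\ge n^{1/(18k^2)}$. Finally, $\lambda M^*(V)\le M$ by Proposition~\ref{p41}, and $W(V,\cdot)$ is nonincreasing. Since $k\asymp\lambda$, the theorem is proved.\qed

\begin{corollary}
For all sufficiently large $n$, the estimates (\ref{r1}), (\ref{r2}) and (\ref{r3}) hold in the ranges stated there.
\end{corollary}

\noindent{\bf Proof.} The lower bounds are Theorems~\ref{t51} and~\ref{t61}, and the upper bound in (\ref{r3}) is (\ref{upmon}). For $\lambda\ge39$, use (\ref{up}) with the largest integer $k$ such that $32k+6<\lambda$. Then $k\ge\lambda/70$.

If $\lambda\le\sqrt{\ln n}$, then $n^{1/\lambda}\ge e^{\sqrt{\ln n}}$, and the right hand side of (\ref{up}) is at most $n^{71/\lambda}$ for large $n$. If $\lambda\ge140\sqrt{\ln n}$, then $k\ge2\sqrt{\ln n}$. The last term in (\ref{up}) is then at most $2\cdot3^{-k}e^{k/4}\le2/k\le140/\lambda$.\qed

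\section{Concluding remarks}\label{s7}

The square root in (\ref{r2}) comes from the two inequalities in (\ref{child}). Passing to the children of a cell costs a bounded amount of additional effort. If the given strategy spends a time greater than $3^k|G|$ on a large child $G$, this step divides the area by at least $3^k$. That can happen at most $(\ln n)/k$ times in a row. If it spends less, then $k$ further steps remove the excess time. The total number of steps, $k+(\ln n)/k$, is smallest for $k\approx\sqrt{\ln n}$.

Three cases are not settled here.
\begin{itemize}
\item For $1<\lambda\le38$ we have the lower bound of Theorem~\ref{t61}, but no upper bound on $\Phi$. It would be interesting to know whether $\Phi(n,\lambda)$ grows at most polynomially in $n$ for every fixed $\lambda>1$.
\item Between $c\sqrt{\ln n/\ln\ln n}$ and $140\sqrt{\ln n}$, our upper and lower bounds do not match in general.
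\item The islands in Theorem~\ref{t61} have lakes, which separate the parallel channels. We do not know whether the exponent $1/\lambda$ is also sharp among simply connected islands.
\end{itemize}

\end{document}
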